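# How Often Must an Edge Be Split in Goemans-Williamson Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cole, Hariharan, Lewenstein and Porat implement Goemans-Williamson clustering in $O(m\log^2 n)$ time by splitting each edge $O(\log n)$ times, with a small loss in the approximation factor. We ask how many splits per edge a factor of 2 requires. The Prize Collecting Steiner Tree problem needs none. The Generalized Steiner Tree problem needs exactly one, if the split point is allowed to move. The Non-Fixed Point-to-Point Connection problem needs $\Theta(\log n)$, among deterministic rules that treat each edge separately. For the first two problems this gives deterministic $O(m\log n)$ time algorithms with no loss in the approximation factor, on connected graphs with $n$ vertices, $m$ edges and non-negative real lengths. For integer data on a word RAM the time drops to $O(m\,\alpha(n)\log\log n)$.

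## 1 Introduction

The clustering procedure of Goemans and Williamson [9], which extends an algorithm of Agrawal, Klein and Ravi [1], gives 2-approximations for many network design problems. It keeps a partition of the vertices into active and inactive subsets. Active subsets grow at a common rate, and two subsets merge once their growth covers an edge between them. The procedure is awkward to implement because the rate at which an edge is covered changes whenever either endpoint changes its activity.

The original implementation takes $O(n^2\log n)$ time. This was improved by Klein [15], by Gabow, Goemans and Williamson [7], and by Gabow and Pettie [8], who reach $O(n\sqrt m)$.

Cole, Hariharan, Lewenstein and Porat [4] obtained nearly linear time by *dynamic edge splitting*. An edge is cut in two, each endpoint attends only to its own part, and the edge is cut again when a part is used up. After $K$ splits a small terminal piece remains, which both endpoints are allowed to cover. The time is $O(Km\log n)$, and the approximation factor is multiplied by $1+2^{-K}$, so they take $K=\Theta(\log n)$. Hegde, Indyk and Schmidt [13] choose the split points adaptively. They get factor 2 for the Prize Collecting Steiner Tree problem in $O(bm\log n)$ time on $b$-bit inputs.

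Both methods pay one split for each bit of accuracy. We ask whether the approximation factor needs this accuracy at all.

**Our Contribution.** The answer is different for each of three problems treated in [4].

1. For the Generalized Steiner Tree (or Steiner forest) problem, one split per edge gives the original factor $2-2/l$, where $l$ is the number of terminals (Theorem 3). With no splits the ratio can approach 4 (Proposition 6).

2. For the Prize Collecting Steiner Tree problem, rooted or unrooted, no splits are needed. The factor is 2, in the stronger Lagrangian-preserving sense (Theorem 5).

3. For the Non-Fixed Point-to-Point Connection problem, every deterministic splitting rule that treats each edge separately needs $\Omega(\log n)$ splits to guarantee factor 2 (Theorem 7). This matches [4].

The first two algorithms are deterministic and take $O(m\log n)$ time and linear space for arbitrary non-negative real data. For integers that fit in a machine word they take $O(m\,\alpha(n)\log\log n)$ time, or $O(m\,\alpha(n)\sqrt{\log\log n})$ expected time. Here $\alpha$ is the inverse Ackermann function.

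To our knowledge these are the fastest 2-approximations for both problems, except on very dense graphs, where [8] remains faster. Mehlhorn [16] gives an $O(m+n\log n)$ bound for the special case of Steiner trees. Other recent work gives factor $2+\varepsilon$ in parallel and distributed models [5], and factors below 2 in larger polynomial time [2, 3, 10].

**Dragging the Split Point.** We split each edge at its midpoint. The first subset to reach this point drags it along for as long as the subset stays active. This is cheap, since one of the two growth rates is then known. If the subset becomes inactive, everything still uncovered becomes the terminal piece.

This piece can be half of the edge. The growth of the subsets can therefore violate the usual dual constraints by a constant factor, and the standard analysis fails. Our main lemma shows that the total growth is still at most the optimum. Its proof directs each tree of the optimum towards a centre that moves as the algorithm runs.

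**Roadmap.** Section 2 defines the problems, and Section 3 describes clustering with edge splitting. Section 4 gives the one-split algorithm. In the Appendix, Section 5 treats the prize collecting problem and Section 6 proves the lower bounds.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges and lengths $c_e\ge0$. We write $c(F)$ for the total length of $F$, and OPT for the optimum value. For real data, addition, subtraction, comparison and halving take unit time. For integer data we use the standard word RAM, with each input number in one word.

**The Generalized Steiner Tree Problem.** A total of $l\ge2$ vertices, the terminals, are coloured, and each colour occurs at least twice. We seek a shortest forest that connects every two vertices of the same colour.

**The Prize Collecting Steiner Tree Problem.** Each vertex $v$ has a penalty $\pi_v\ge0$. We seek a tree $T$ minimizing $c(T)+\pi(V\setminus T)$. In the rooted version, $T$ must contain a given vertex.

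The point-to-point problem is defined in Section 6.

## 3 Clustering with Edge Splitting

We describe the procedure for the Generalized Steiner Tree problem.

**Step A.** We keep a partition of $V$ into *subsets*, initially singletons, and a forest $F$, initially empty. The subset containing $u$ is $S_u$. A subset is *active* if it separates two vertices of the same colour.

Let $d_u$ be the total time for which $u$ has been in active subsets. Let $Y(S)$ be the time for which $S$ has been an active member of the partition. An edge $e=uv$ is *open* while $S_u\ne S_v$. Its *exposed length* is then $c_e-d_u-d_v$. To *add* an open edge is to put it in $F$ and merge $S_u$ with $S_v$.

The life of an open edge consists of stages. At the start of each stage, a *splitting rule* sets marks $h_u,h_v$ in one of two ways.

1. It *splits* the edge, choosing $h_u\ge d_u$ and $h_v\ge d_v$ with $h_u+h_v=c_e$. The stage ends when $d_u$ or $d_v$ reaches its mark.

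2. It makes the edge *terminal*, fixing $h_u=c_e-d_v$ and $h_v=c_e-d_u$ at their current values. The edge is added when $d_u$ or $d_v$ reaches its mark.

The second option is the tightness criterion of [4]. Under either option, an edge is added only when $d_u+d_v\ge c_e$.

In *round* $i$, time advances by $\varepsilon_i\ge0$ until some event is due, and that event is then handled. An event is due as soon as its condition holds, even in an inactive subset. Simultaneous events are taken in any order. Step A stops when no subset is active, say after $R$ rounds. We regard the final partition as round $R+1$, with $\varepsilon_{R+1}=0$.

**Step B.** Output the set $F'$ of edges of $F$ that lie on a path in $F$ between two vertices of the same colour.

### 3.1 Analysis

The final subsets are inactive and each is spanned by a tree of $F$, so $F'$ is feasible. Let $L=\sum_S Y(S)$.

**Definition.** An edge $uv$ has two *arcs*, $(u,v)$ and $(v,u)$. The *load* on $(u,v)$ in round $i$ is $\varepsilon_i$ if the edge is open and $S_u$ is active, and 0 otherwise. The total load on $(u,v)$ is $\lambda(u,v)$.

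While the edge is open, the load accumulated on $(u,v)$ is exactly $d_u$. The upper bound of [9] therefore holds for any splitting rule.

**Claim 1.** $c(F')\le(2-2/l)L$.

*Proof.* Each edge $uv\in F'$ has length at most $\lambda(u,v)+\lambda(v,u)$, so it suffices to bound the load on $F'$.

Fix a round $i\le R$ and shrink every subset to a node. Since subsets are connected in $F$, the open edges of $F'$ form a forest. No active node is isolated, because $F'$ is feasible. No inactive node is a leaf: its only edge would separate two vertices of one colour in $F'$, and exactly one of them would lie in the subset.

Suppose there are $a$ active nodes and $b$ non-isolated inactive nodes. The degrees of the active nodes sum to at most $2(a+b-1)-2b=2a-2$. This is at most $(2-2/l)a$, as $a\le l$. Multiply by $\varepsilon_i$ and sum over the rounds. $\square$

The other half of the usual analysis is $L\le\mathrm{OPT}$. It is normally derived from the inequality $\lambda(u,v)+\lambda(v,u)\le c_e$, which terminal edges can violate.

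## 4 Our Algorithm

### 4.1 The Main Ideas

**Dragging.** We give splitting rules one more option. When $d_u$ reaches the mark set by a split, the rule may let $u$ *drag* the split point. The stage then continues for as long as $S_u$ is active, through any merges that keep it active. If the exposed length reaches 0 during this time, the edge is added.

The stage ends as part of the event that makes $S_u$ inactive. If $S_u$ is already inactive when the mark is handled, the stage ends at once.

**The One-Split Rule.** Split each edge at its midpoint. Let the first endpoint to reach the midpoint drag it. If the stage ends with the edge still open, make the edge terminal.

In this last case we say that the dragging endpoint has *dropped* the edge $e$. We write $r(e)$ for the next round. If $u$ drops $e$, then in round $r(e)$ the edge is open and $S_u$ is inactive.

**Property 1.** If $e=uv$ is never dropped, then $\lambda(u,v)+\lambda(v,u)\le c_e$. Suppose instead that $u$ drops $e$. Let $\lambda^-$ denote load in the rounds before $r(e)$, and $\lambda^+$ load in the remaining rounds. Then

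$$\lambda^-(u,v)+\lambda(v,u)\le c_e,\tag{1}$$
$$\lambda(u,v)+\lambda^-(v,u)\le c_e,\tag{2}$$
$$\lambda^+(u,v)+\lambda(v,u)\le c_e.\tag{3}$$

In particular, the load on any single arc is at most the length of its edge.

*Proof.* The exposed length stays non-negative until the edge is terminal, which gives the first statement. Inequalities (1) and (2) say that the terminal marks are not exceeded. Since $u$ reached the midpoint, $\lambda^-(u,v)\ge c_e/2$. By (2), we then have $\lambda^+(u,v)\le c_e/2\le\lambda^-(u,v)$. So (3) follows from (1). $\square$

### 4.2 Data Structures Required

Let $f(S)$ be 1 if $S$ is active and 0 otherwise.

**(a) Two Heaps per Subset.** The heap $M(S)$ has an entry with key $h_u-d_u$ for each current mark of a vertex $u\in S$. Its keys fall at rate $f(S)$.

The heap $X(S)$ has an entry for each dragged edge whose *non-dragging* endpoint is in $S$. The key is the exposed length. Since the dragging endpoint is active, all these keys fall at rate $1+f(S)$. Assigning an edge to one endpoint, so that changes of activity there can be handled in bulk, is an idea of Klein [15].

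The heaps support Insert, Find-Min, Delete-Min, Meld and Offset, where Offset adds a number to every key. Each subset records when it was last accessed, and one Offset per heap brings it up to date. Obsolete entries stay in their heaps and are discarded when they become due.

**(b) A Global Queue.** For each subset, this holds the first time at which one of its keys will be 0.

**(c) A Union-Find Structure.** Additive offsets on its links let it return $d_u$ along with $S_u$.

**(d) Two Lists per Subset.** The first holds the edges dragged by vertices of the subset. The second is used to test activity. Order the vertices of each colour arbitrarily, and put each consecutive pair on the initial lists of both its members. Lists are concatenated when subsets merge.

Leftist heaps with keys stored as differences support all the heap operations in $O(\log n)$ time [18]. For integer keys we can do better. Thorup's reduction [19], applied to the sorting algorithms of [11, 12], gives linear-space priority queues with Find-Min, Insert and Delete. On polynomially many keys of $O(1)$ words, the time per operation is $q=O(\log\log n)$ deterministically, or $q=O(\sqrt{\log\log n})$ in expectation. The following construction is the union-find method of melding analysed in [17], with offsets added.

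**Lemma 1** *With such keys, $O(m)$ operations on $O(n)$ initially empty heaps take $O(m\,\alpha(n)\,q)$ time.*

*Proof.* Represent a heap by a union-find tree whose nodes are the original heaps melded into it. Each node $x$ has an offset $o(x)$ and a priority queue $Q_x$. The queue holds the remaining items that were inserted while $x$ was a root. It also holds an entry with key $o(y)+\min Q_y$ for each child $y$ with a non-empty queue. The true key of an item is its stored key plus the offsets on the path from its node to the root, inclusive.

Insert, Offset and finding the minimum key involve only the root. Meld links two roots by rank, subtracts the parent's offset from the child's, and inserts at most one entry.

Delete-Min follows minimum entries down from the root, deleting each, until it has deleted an item. It then makes every non-root node of this path a child of the root, adjusts its offset, and inserts its new entry, if any, in the root's queue. This is path compression with $O(1)$ queue operations per node. The total length of the compressed paths is $O(m\,\alpha(n))$ [18]. $\square$

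### 4.3 The Algorithm Details

Initially each edge $e$ has an entry with key $c_e/2$ in the $M$-heap of each endpoint. In each round we use the global queue to find and remove the next due entry. If its edge is no longer open, or the entry is obsolete, nothing more is done. Otherwise we perform Step 1 for a midpoint entry, and Steps 2 and 3 for any other entry.

**Step 1: Starting a Drag.** Suppose $u$ has reached the midpoint of $uv$. Declare the other midpoint entry obsolete. If $S_u$ is active, insert the edge into $X(S_v)$ and into the drag list of $S_u$. Otherwise drop it at once, as in Step 3.

**Step 2: Merging.** Add the edge, meld the corresponding heaps, and concatenate the lists. To test the new subset for activity, discard pairs from the front of its pair list while both members lie in the subset. The subset is active exactly when a pair remains.

**Step 3: Dropping Edges.** If the new subset is inactive, empty its drag list. For each open edge $uv$ on that list, declare its $X$-entry obsolete. Insert the edge into both $M(S_u)$ and $M(S_v)$, with its exposed length as the key.

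We update the global queue for every subset touched.

**Total Number of Heap Operations.** An edge creates at most five entries: two for its midpoint, one while it is dragged, and two when it is terminal. It is dropped at most once. So there are at most $5m$ rounds, and $O(m)$ heap, queue and union-find operations in all.

Step B takes linear time. Root the trees of $F$ and number the vertices in preorder. Label each terminal with the least and greatest numbers in its colour class. The edge above a subtree is kept exactly when some label in the subtree falls outside the subtree's interval of numbers.

### 4.4 Analysis

**Lemma 2** *Under the one-split rule, $L\le\mathrm{OPT}$.*

*Proof.* Fix a tree $T$ of an optimum forest. Call a subset *needy* if it separates two vertices of $T$ that have the same colour. Needy subsets are active, and whether $S$ is needy depends only on $S\cap T$. Every active subset is needy for some tree of the optimum. It therefore suffices to prove

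$$\sum_i\varepsilon_i\cdot(\text{number of needy subsets in round } i)\le c(T).\tag{4}$$

**Centres.** The *fragments* of a round are the components left when the open edges are deleted from $T$. Each fragment lies in one subset.

A *centre* is a vertex or an edge of $T$. Given a centre, an arc of $T$ is *inward* if it points towards the centre. Both arcs of a central edge count as inward. A centre is *good* for a round if it is an open edge or lies inside a subset that is not needy.

A good centre does not lie within any fragment of a needy subset. So each such fragment has an inward arc leaving it, and in round $i$ this arc has load $\varepsilon_i$. We will choose a good centre for every round and charge the needy subsets to these arcs. The centres come from the following observation.

$(*)$ *Let $Q$ be a fragment of round $j$ that lies in an inactive subset $C$. Let $H$ be the smallest subtree of $T$ containing $C\cap T$. Then $H$ contains a centre that is good for all rounds before $j$, and that is either a vertex of $Q$ or an edge with an endpoint in $Q$.*

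There are three cases.

- If $H\ne Q$, take an edge of $H$ leaving $Q$. It is open in round $j$, and hence in all earlier rounds.
- If $H=Q$ is a single vertex, take that vertex. Any earlier subset containing it meets $T$ in $C\cap T$, and so is not needy.
- Otherwise $H=Q$ has an edge. Take an edge of $Q$ that stays open longest. In any earlier round in which this edge is not open, all of $Q$ lies in one subset $S\subseteq C$. Then $S\cap T=C\cap T$, so $S$ is not needy.

**Moving the Centre.** We work backwards in time. Put $j_0=R+1$. All subsets of this round are inactive, so we may apply $(*)$ to any fragment. Call the resulting centre $z_1$.

Given $z_h$ and $j_{h-1}$, we *move on* if all three of the following hold.

- The centre $z_h$ is an edge $uv$ that was dropped, say by $u$.
- We have $r(z_h)<j_{h-1}$.
- The inactive subset $C_h$ that contains $u$ in round $r(z_h)$ has no vertex on $v$'s side of $T-z_h$.

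In that case put $j_h=r(z_h)$, let $Q_h$ be the fragment of $u$ in round $j_h$, and obtain $z_{h+1}$ by applying $(*)$ to $Q_h$. Otherwise we stop, and put $k=h$ and $j_k=1$. The numbers $j_h$ decrease, so we do stop.

We use $z_h$ as the centre in the rounds $i$ with $j_h\le i<j_{h-1}$. It is good for all of them. The sequence of centres has two properties.

*(A) If $h<k$ and $z_h=uv$ was dropped by $u$, then $z_{h+1},\dots,z_k$ all lie on $u$'s side of $T-z_h$. In particular, the centres are distinct.*

We show this for $z_{g+1}$ by induction on $g$, where $h\le g<k$. The vertex that dropped $z_g$ is on $u$'s side. The edge $z_h$ is open in round $j_g\le j_h$, so all of $Q_g$ is on $u$'s side. By $(*)$, either $z_{g+1}$ is on $u$'s side or $z_{g+1}=z_h$. The latter would give $u\in Q_g\subseteq C_g$, and hence $C_g\subseteq C_h$. But then the smallest subtree containing $C_g\cap T$ lies on $u$'s side and cannot contain $z_h$. This contradicts $(*)$.

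*(B) Let $e$ be an edge of $T$ other than $z_1,\dots,z_h$. The same single arc of $e$ is inward in all rounds from $j_h$ on in which $e$ is open.*

Suppose $g<h$ and $e$ is open in round $j_g$. Then $e$ is not an edge of $Q_g$. So $z_g$, $Q_g$ and $z_{g+1}$ together form a connected subgraph that avoids $e$, and the two centres lie on the same side of $e$. Thus no change of centre during the rounds in question reverses $e$.

**Charging.** In each round $i\le R$, every needy subset charges $\varepsilon_i$ to one inward arc leaving it. Different subsets choose different arcs, so the charge on an arc in a round is at most its load.

We restrict the choice in one situation. Suppose $z_k=uv$ was dropped by $u$ and $r(z_k)<j_{k-1}$. We then forbid the arc $(u,v)$ from round $r(z_k)$ on. To see that this is possible, recall that we did not move on from $z_k$. Hence $S_u$ contains a vertex on $v$'s side in round $r(z_k)$, and so in all later rounds. While $uv$ is open, that vertex lies in a different fragment from $u$. The subset can charge the inward arc leaving that fragment.

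It remains to check that each edge $e$ of $T$ is charged at most $c_e$. If $e$ is never dropped, this follows from Property 1. If $e$ is never a centre, then by (B) only one of its arcs is charged, and Property 1 again applies. So let $e=z_h=uv$ be dropped by $u$.

1. Suppose $h<k$. By (A), the arc $(u,v)$ is not inward before round $j_h=r(e)$. The charge is at most $\lambda^+(u,v)+\lambda(v,u)$, and (3) applies.

2. Suppose $h=k$ and $r(e)<j_{k-1}$. By the restriction, the charge is at most $\lambda^-(u,v)+\lambda(v,u)$, and (1) applies.

3. Suppose $h=k$ and $r(e)\ge j_{k-1}$. At most one arc of $e$ is charged in the rounds from $r(e)$ on. For $k>1$ this follows from (A) and (B), and for $k=1$ there is no such charge at all. So (1) or (2) applies.

This proves (4). $\square$

**Theorem 3** *A Generalized Steiner Tree of length at most $(2-2/l)\,\mathrm{OPT}$ can be found deterministically in $O(m\log n)$ time and $O(m)$ space. For integer lengths on a word RAM, it can be found in $O(m\,\alpha(n)\log\log n)$ time deterministically, or in $O(m\,\alpha(n)\sqrt{\log\log n})$ expected time.*

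*Proof.* The first statement follows from Claim 1, Lemma 2 and Section 4.3.

For the second, we must keep the keys integral. Multiply all lengths by $2n^2$, so that the midpoints are integers. Fractions can now arise only in $X(S)$ for active $S$, where keys fall at rate 2. Treat such an entry as due once its key is at most 1. All times and keys are then integers.

Property 1 is unaffected by this change, and so is Lemma 2. In particular the elapsed time is at most the scaled optimum, and all numbers fit in $O(1)$ words. Lemma 1 gives the time bounds.

An added edge now satisfies $d_u+d_v\ge c_e-1$ in scaled units, so Claim 1 holds with an additive error of at most $n-1$. In the original units,

$$l\,c(F')\le(2l-2)\,\mathrm{OPT}+\frac{l(n-1)}{2n^2}.$$

The last term is less than 1 and the other two are integers, so the last term can be removed. $\square$

# Appendix

## 5 The Prize Collecting Steiner Tree Problem

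For this problem a subset $S$ is active while its residual penalty $\pi(S)-\sum_{S'\subseteq S}Y(S')$ is positive. Residual penalties add when subsets merge, and the exhaustion of one is a further kind of event. They never become negative. Call a subset *dead* if it is inactive in some round. A dead subset $D$ satisfies $\pi(D)=\sum_{S\subseteq D}Y(S)$.

### 5.1 Our Algorithm

We run Step A once, with no root, as in [4, 14]. Every edge is terminal from the start. Thus $uv$ is added when $d_u$ or $d_v$ reaches $c_{uv}$.

We then output the subtree $T$ of $F$ that minimizes $c(T)+2\pi(V\setminus T)$, using the dynamic program of [14]. Root the trees of $F$ and compute

$$p(v)=2\pi_v+\sum_{w\text{ a child of }v}\max\{0,\,p(w)-c_{vw}\}.$$

The best subtree starts at a vertex maximizing $p$ and follows the positive terms downwards. In the rooted problem we root the tree at the given vertex and start there.

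**Lemma 4** *Let $T^*$ be a tree in $G$ and let $r$ be one of its vertices. Then $F$ has a subtree $T$ containing $r$ with*
$$c(T)+2\pi(V\setminus T)\le 2\big(c(T^*)+\pi(V\setminus T^*)\big).$$

*Proof.* Let $L_r=\sum_{S\not\ni r}Y(S)$.

**Lower Bound.** We use the orientation behind the directed cut relaxation [20]. Direct $T^*$ towards $r$. Every subset that meets $T^*$ and avoids $r$ has one of these arcs leaving it. The load on an arc is at most its length, so these subsets contribute at most $c(T^*)$ to $L_r$.

The subsets disjoint from $T^*$ contribute at most $\pi(V\setminus T^*)$, because the maximal ones are pairwise disjoint and have non-negative residual penalties. Hence $L_r\le c(T^*)+\pi(V\setminus T^*)$.

**Upper Bound.** This part follows [6, 9]. Start with the tree of $F$ containing $r$. While some dead subset that avoids $r$ has exactly one tree edge leaving it, delete its vertices from the tree. What remains is a tree $T$ containing $r$.

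The deleted subsets, together with the final subsets that avoid $r$, are dead and have union $V\setminus T$. Summing over the maximal ones gives

$$\pi(V\setminus T)\le\sum_{S\cap T=\emptyset}Y(S).$$

Now fix a round and shrink the subsets that meet $T$. This turns $T$ into a tree. Apart from the node containing $r$, suppose it has $a$ active and $b$ inactive nodes. Its degrees sum to $2(a+b)$. Each of the $b$ inactive nodes has degree at least 2, by the choice of $T$. So the degrees of all active nodes sum to at most $2a$.

Each edge of $T$ has length at most the total load on its two arcs. Summing over the rounds gives

$$c(T)\le2\sum_{S\cap T\ne\emptyset,\ r\notin S}Y(S).$$

Therefore $c(T)+2\pi(V\setminus T)\le2L_r$. $\square$

**Theorem 5** *For the rooted or unrooted Prize Collecting Steiner Tree problem, a feasible tree $T$ with $c(T)+2\pi(V\setminus T)\le2\,\mathrm{OPT}$ can be found without splitting any edge. The time and space bounds are those of Theorem 3, where the word RAM bounds require integer lengths and penalties.*

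*Proof.* Apply Lemma 4 to an optimum tree, with $r$ the given root if there is one.

The implementation needs no $X$-heaps. The $M$-heaps start with $2m$ entries and receive no more. The global queue also records when each active subset will exhaust its penalty, and there are at most $2n-1$ such events. So there are $O(m)$ operations. All rates are 0 or 1 and the elapsed time is at most $\pi(V)$. Integer data therefore give integer keys of $O(1)$ words. $\square$

## 6 Lower Bounds on the Number of Splits

A *$K$-split rule* splits each edge at most $K$ times before making it terminal. It may place the split points anywhere in the exposed portion and drag any of them. We take the rule to be deterministic and to treat each edge separately: its decisions depend only on the edge's length and on when its endpoints have been active.

Both constructions use the following fact. Under any such rule, an open edge $uv$ with $d_v=0$ is added at the time when $d_u$ reaches $c_{uv}$. It cannot be added earlier, and at that time any remaining stages pass without further growth.

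**The Generalized Steiner Tree Problem.** We first show that the one-split rule needs both its split and its dragging.

**Proposition 6** *Suppose each edge is split $K\ge0$ times, always at the middle of its exposed portion and without dragging. Then the approximation ratio can be arbitrarily close to $4/(2-2^{-K})$, or larger. For $K=0$ this value is 4.*

*Proof.* Let $\sigma=2^{-K}$ and $1-\sigma<\tau<1$. Take $N$ paths $u_iv_iw_i$ with edge lengths $1$ and $1-\sigma$, and give $u_i$ and $w_i$ colour $i$. Form a chain through $u_1,\dots,u_N,w_1,\dots,w_N$ by joining consecutive vertices through a new uncoloured vertex, using two edges of length $\tau$.

At time $1-\sigma$ the edge $v_iw_i$ is added. At that time $u_iv_i$ is terminal, with both marks at distance $\sigma$, so it cannot be added before time 1. The whole chain is added at time $\tau$. Each chain edge separates $u_1$ from $w_1$ or $u_N$ from $w_N$ in $F$, so all are kept.

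The output has length $2\tau(2N-1)$, while $\mathrm{OPT}\le N(2-\sigma)$. Let $N\to\infty$ and $\tau\to1$. $\square$

**The Non-Fixed Point-to-Point Connection Problem.** We are given equally many sources and destinations. We seek a shortest forest in which every component is *balanced*, that is, has as many sources as destinations. A subset is active when it is unbalanced, and Step B keeps the edges of $F$ whose two sides are unbalanced.

By the analysis in [4], $K$ halving splits give factor $(2-2/n)(1+2^{-K})$. This is at most 2 once $K\ge\log_2 n$.

**Theorem 7** *For every $K$-split rule there is a point-to-point instance with $O((K+1)^3\,3^K)$ vertices on which the output is longer than $2\,\mathrm{OPT}$. Hence such a rule needs $K=\Omega(\log n)$ to guarantee factor 2 on all graphs with at most $n$ vertices.*

*Proof.* We first find a schedule of activity that overloads one edge. We then build a graph that carries out this schedule.

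**The Schedule.** Take an edge $uv$ of length 1 with both endpoints inactive. At each of the times $1,\dots,K$, do the following unless the edge is already terminal.

Let $g$ be the exposed length. One endpoint is within $g/2$ of its mark. Make that endpoint active for a period whose length lies in $(g/2,\,2g/3]$, chosen so that no mark is reached exactly at its end. By the end of the period at least one stage has ended, with or without dragging. The exposed length is still at least $g/3$.

At time $K+1$ the edge is therefore terminal, with exposed length $\sigma\ge3^{-K}$. Each endpoint is at least $\sigma$ from its mark. Make both active until time $\tau=K+1+3\sigma/4$. The edge is not added, and the final values $D_u,D_v$ of $d_u,d_v$ satisfy

$$D_u+D_v=1+\sigma/2.$$

**The Graph.** For $z\in\{u,v\}$, let $[s_1,t_1],\dots,[s_k,t_k]$ be the active periods of $z$, so that $t_k=\tau$. The *strand* of $z$ is the path

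$$\circ\overset{D_z}{\text{—}}z\overset{s_1}{\text{—}}b_1\overset{t_1}{\text{—}}\circ\overset{t_1}{\text{—}}a_1\overset{t_1}{\text{—}}\circ\overset{s_2}{\text{—}}b_2\overset{t_2}{\text{—}}\ \cdots\ \overset{s_k}{\text{—}}b_k\overset{t_k}{\text{—}}\circ .$$

The four edges from $b_j$ to $b_{j+1}$ have lengths $t_j,t_j,t_j,s_{j+1}$, with $a_j$ in the middle. In the strand of $u$, the $b_j$ are sources and the $a_j$ are destinations. In the strand of $v$ these roles are reversed. All other vertices are neither.

Form one long path from $N$ copies of the strand of $u$ followed by $N$ copies of the strand of $v$, identifying adjacent ends. Join the $i$th copy of $u$ to the $i$th copy of $v$ by an edge of length 1.

By induction on time, each strand edge is covered from one side only, and the following happens in every strand. At time $s_j$ the vertex $b_j$ joins the subset of $z$ and makes it active. For $j<k$, at time $t_j$ the vertex $a_j$ and its two neighbours join this subset and make it inactive. Thus every copy of $uv$ follows the schedule, and none is added by time $\tau$.

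At time $\tau$ all strands reach both their ends. Every proper initial sequence of strands is unbalanced, so Step A joins all the strands and then stops.

**The Costs.** Every edge of the long path outside the first and last strands has more sources than destinations on its left. All these edges are therefore kept.

Put $A_z=\sum_{j\le k}s_j+\sum_{j<k}t_j$. Since $D_z=\sum_j(t_j-s_j)$, the strand of $z$ has length $2(A_z+D_z)$. Let $W=A_u+A_v+1$. The output then has length at least $2(N-1)(W+\sigma/2)$.

On the other hand, we may take all copies of $uv$, together with the edge $zb_1$ and the paths from $a_j$ to $b_{j+1}$ in every strand. This forest is feasible and has length $NW$. So the ratio exceeds 2 once $(N-1)\sigma>2W$.

Since $W=O((K+1)^2)$, it suffices to take $N=O((K+1)^2\,3^K)$. Each strand has $O(K+1)$ vertices, which gives the stated size. $\square$
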